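# A BROWNIAN COMPARISON THEOREM FOR MONOTONE ADAPTIVE SAMPLING FROM SEVERAL NORMAL POPULATIONS

Claude

*Autonomous unpublished manuscript*

*Abstract.* When three or more normal populations with a common known variance are sampled adaptively, the usual statistic for comparing two of them need not be a time-changed Brownian motion. We prove that, under a monotonicity condition on the sampling rule, it still crosses any upper boundary with at most the Brownian probability. The inequality involves no approximation. It shows that uncorrected one-sided tests keep their level in a class of response-adaptive trials with a prescribed control allocation. We also show that the heuristic selection procedure of Jennison, Johnstone and Turnbull can fail. For every $k\ge3$ and an interval of boundary slopes, as the nominal error and the indifference zone shrink suitably, its error probability exceeds the nominal value by a factor of at least $(\sqrt{k-1}+1)/(\sqrt{k-1}-1)$ in the limit. We give a valid fully adaptive replacement that meets their sample size bound in the $\delta$-slippage configuration.

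## I. INTRODUCTION

Let $\Pi_1,\dots,\Pi_k$ be normal populations with unknown means $\mu_1,\dots,\mu_k$ and variance 1, sampled one observation at a time. When $\Pi_i$ and $\Pi_j$ have received $n_i$ and $n_j$ observations, they are ordinarily compared through

$$t_{ij}=\frac{n_in_j}{n_i+n_j},\qquad Z_{ij}=t_{ij}(\bar X_i-\bar X_j).$$

Let $B_\Delta$ be a standard Brownian motion with drift $\Delta=\mu_i-\mu_j$. Sequential tests, confidence bounds and elimination procedures are calibrated by means of the following property:

(B) For every boundary $g$,
$$P\{Z_{ij}\ge g(t_{ij})\text{ at some point}\}\le P\{B_\Delta(t)\ge g(t)\text{ for some }t\ge 1/2\}.$$

If the order of sampling is fixed in advance, (B) holds because $Z_{ij}$ can be embedded in $B_\Delta$. Robbins and Siegmund [9] proved that, for two populations, the embedding survives translation invariant adaptive sampling.

Jennison, Johnstone and Turnbull [5] (hereafter JJT) pointed out that a third population destroys this argument. The allocation within a pair can now depend on the level of the pair relative to the other populations. JJT recovered an embedding by sampling in stages and replacing $Z_{ij}$ with a sum of within-stage contrasts. For practical use they proposed a fully adaptive heuristic procedure based on $Z_{ij}$ itself, supported by simulation. Two questions remained. For which adaptive rules is (B) true, and is the heuristic procedure valid?

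Later work has mostly changed the statistic, widened the boundary or passed to a limit. Robertson and Wason [10] show that the ordinary $z$-test can exceed its level in adaptive trials, and they obtain exact tests by reweighting the observations. Zhang, Janson and Murphy [18] and Chen and Andrews [2] construct statistics for batched experiments. Garivier and Kaufmann [4] and Kaufmann and Koolen [6] retain the sample means and use larger thresholds, valid under all sampling rules. Zhu and Hu [19] obtain a Brownian limit for designs with converging allocation proportions.

Closest to our approach are Nie et al. [7] and Shin, Ramdas and Rinaldo [12], who use monotonicity of the sampling rule to find the sign of the bias of a sample mean. Wang, Chen and Lu [16] find asymptotically that a right-tailed $z$-test for a tied optimal arm is conservative under certain bandit algorithms. These results do not give boundary crossing probabilities.

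In Section 2 we prove (B) for every *monotone* rule. Roughly, this means that raising the level of the pair never turns an observation on $\Pi_i$ into one on $\Pi_j$. For rules that use only the current means of the pair and respond in the opposite direction, we prove the reverse inequality for an interpolated version of $Z_{ij}$, provided $t_{ij}\to\infty$. Both results come from one identity: the probability of not crossing is the Brownian probability times the expected number of fixed points of a random map on lattice paths.

In Section 3 we apply the theorem to trials in which a control is sampled on a prescribed schedule, its responses do not affect allocation, and better results never delay a treatment. In Section 4 we return to selection. We show that the JJT heuristic violates its probability requirement in the limit described in the abstract, and we give a valid replacement. Throughout, the variance is known and the comparison concerns one-sided boundaries.

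## II. A COMPARISON THEOREM FOR MONOTONE SAMPLING

### 2.1 *General Form of the Sampling Rules*

The observations $X_{ip}$ $(p\ge1)$ on $\Pi_i$ are independent $N(\mu_i,1)$, and the populations are independent. We call $\bar X_i(n)=n^{-1}\sum_{p\le n}X_{ip}$ a *running mean*. The experiment begins with one observation on each population and may be stopped in any way.

Fix an ordered pair, say $(\Pi_1,\Pi_2)$, and put $\Delta=\mu_1-\mu_2$. Let $\xi$ stand for the observation sequences of all other populations, together with any randomization. For a point $x=(m,n)$ define

$$t(x)=\frac{mn}{m+n},\qquad D(x)=\bar X_1(m)-\bar X_2(n),\qquad Z(x)=t(x)D(x).$$

Write $x\le y$ for coordinatewise inequality, and $x\ll y$ if it is strict in both coordinates. A *path* starts at $(1,1)$ and moves by *1-steps*, which increase $m$ by one, and *2-steps*, which increase $n$ by one. For $x\le y$ we have $\operatorname{Cov}(D(x),D(y))=1/t(y)$. Hence along any fixed path $Z$ is distributed as $B_\Delta$ observed at the times $t(x)$.

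*Sampling Rule.* As far as this pair is concerned, a rule is described by events $E_x$. For $x=(m,n)$ the event $E_x$ is determined by $\xi$, the first $m$ running means of $\Pi_1$ and the first $n$ of $\Pi_2$. When the sample sizes are $x$, the next observation on the pair, if there is one, comes from $\Pi_1$ exactly when $E_x$ occurs. Every rule has such a description. The events define an infinite random path $\Gamma$, and the experiment follows an initial segment of it.

*Monotonicity.* For $y=(m,n)$ and $c\ge0$, the *lift* $L(y,c)$ adds $c$ to
$$\bar X_1(1),\dots,\bar X_1(m)\quad\text{and}\quad\bar X_2(1),\dots,\bar X_2(n),$$
and leaves the later running means unchanged. The rule is *monotone* for $(\Pi_1,\Pi_2)$ if it has a description in which, for every $\xi$,

$$L(y,c)\text{ maps }E_x\text{ into itself whenever }c\ge0\text{ and either }y=x\text{ or }y\ll x. \tag{2.1}$$

A lift at $y\ge x$ acts on the data determining $E_x$ in the same way as a lift at $x$, so it also preserves $E_x$. Each of the following conditions implies (2.1).

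(a) Each $E_x$ is an increasing event in the running means of $\Pi_1$ and $\Pi_2$.

(b) Each $E_x$ involves the pair only through the current means $\bar X_1(m),\bar X_2(n)$, and is preserved when both are raised by the same amount.

Condition (a) allows dependence on the whole history. Condition (b) allows arbitrary dependence on the current difference. We call the rule *antitone* if (b) holds with each $E_x$ replaced by its complement.

*Interpolation.* Join the successive points $(t(x),Z(x))$, $x\in\Gamma$, by conditionally independent Brownian bridges, and call the result $\tilde Z(t)$. Statements about $\tilde Z$ refer only to those times $t$ which the path reaches.

### 2.2 *A Coupling of All Paths*

Fix a finite set $\mathcal T\subset[1/2,\infty)$, a real function $g$ on $\mathcal T$, and an integer $N$ with $N/2>\max\mathcal T$. Put

$$s=P\{B_\Delta(t)<g(t)\text{ for all }t\in\mathcal T\}>0.$$

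In this subsection all paths run from $(1,1)$ to $(N,N)$. The *table* $\omega$ consists of the first $N$ running means of $\Pi_1$ and of $\Pi_2$, and $P$ is its distribution.

For a step from $x$ to $x'$, consider a Brownian bridge from $(t(x),t(x)d)$ to $(t(x'),t(x')d')$. Let $K_{xx'}(d,d')$ be the probability that it is below $g$ at every time in $\mathcal T\cap[t(x),t(x'))$. This is nonincreasing in $d$ and in $d'$. For a path $\gamma$ define

$$S_\gamma(\omega)=\prod_{\text{steps }x\to x'\text{ of }\gamma}K_{xx'}(D(x),D(x')).$$

This is the conditional probability, given the table, that the process interpolated along $\gamma$ does not cross $g$. Thus $ES_\gamma=s$ for every fixed $\gamma$, and $dP_\gamma=s^{-1}S_\gamma\,dP$ defines a probability distribution on tables.

Let $y=(m,n)\ll(N,N)$ and $y'=(m+1,n+1)$. Suppose $\gamma$ goes from $y$ to $y'$ by a 2-step followed by a 1-step. The *flip at* $y$ interchanges these two steps. Every path can be reached by flips from the path $\gamma_0$ which takes all its 2-steps first. Put

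$$u_m=\bar X_1(m)-\bar X_1(m+1),\qquad v_n=\bar X_2(n+1)-\bar X_2(n).$$

The first lemma shows that a flip of the path can be matched by a lift of the table.

LEMMA 2.1. *For each $y=(m,n)\ll(N,N)$ there is a measurable map $F_y(\omega)=L(y,c)\omega$, with $c\ge0$ a function of $D(y)$, $D(y')$ and $u_m$ only, which carries $P_\gamma$ to $P_{\gamma'}$ whenever $\gamma'$ is obtained from $\gamma$ by the flip at $y$.*

*Proof.* The variables $\bar X_1(N)$, $\bar X_2(N)$, $u_1,\dots,u_{N-1}$, $v_1,\dots,v_{N-1}$ are independent normal coordinates for the table. In these coordinates $L(y,c)$ adds $c$ to $u_m$, subtracts $c$ from $v_n$, and does nothing else.

Condition on $u_m+v_n$ and on all coordinates other than $u_m,v_n$. This fixes $D(x)$ for all $x\le y$ and all $x\ge y'$. Write $d=D(y)$ and $d'=D(y')$. The remaining variable $u=u_m$ has a normal density $f$ depending only on $u_m+v_n=d-d'$. At the two intermediate corners,

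$$D(m+1,n)=d-u,\qquad D(m,n+1)=d'+u.$$

Therefore $S_\gamma=R\,k_-(u)$ and $S_{\gamma'}=R\,k_+(u)$. Here $R$ is fixed by the conditioning, and $k_-$, $k_+$ are the products of the two factors $K$ along the respective routes from $y$ to $y'$. By the monotonicity of $K$, $k_-$ is nonincreasing and $k_+$ is nondecreasing.

Along either route the interpolated process is a Brownian motion, and $f$ is the density of $u$ given $(d,d')$. It follows that

$$\int k_-f\,du=\int k_+f\,du=\kappa(d,d'),$$

where $\kappa$ is the probability that a single bridge from $(t(y),t(y)d)$ to $(t(y'),t(y')d')$ is below $g$ on $\mathcal T\cap[t(y),t(y'))$. So the conditioning variables have the same distribution under $P_\gamma$ and $P_{\gamma'}$. The conditional densities of $u$ are $k_-f/\kappa$ and $k_+f/\kappa$ respectively.

The first of these densities is stochastically smaller than $f$, and the second is stochastically larger. The quantile transformation $\psi$ from the first to the second therefore satisfies $\psi(u)\ge u$ almost surely. It depends on $(d,d')$ but not on the rest of the path. Take $c=(\psi(u)-u)^+$, with $c=0$ where $\psi(u)$ is undefined or infinite. ∎

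LEMMA 2.2. *There are random tables $\omega_\gamma$, one for each path and all on one probability space, such that $\omega_\gamma$ has distribution $P_\gamma$, and $\omega_{\gamma'}=F_y\omega_\gamma$ whenever $\gamma'$ is obtained from $\gamma$ by the flip at $y$.*

*Proof.* Suppose a path can be flipped at two different points $y$ and $w$. The two pairs of steps are disjoint, so we may suppose $y'\le w$. A lift at either point leaves unchanged the three quantities that determine the size of the lift at the other. Hence $F_yF_w=F_wF_y$.

Draw $\omega_{\gamma_0}$ from $P_{\gamma_0}$, and define the other tables by induction on the area between $\gamma_0$ and the path. Suppose $\gamma$ arises both by a flip at $y$ and by a flip at $w\ne y$. Undoing both flips gives a path $\eta$. By the induction hypothesis the two candidates for $\omega_\gamma$ are $F_yF_w\omega_\eta$ and $F_wF_y\omega_\eta$, and these agree. The distributions are given by Lemma 2.1. ∎

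Take these tables independent of $\xi$. Let $\Gamma_N(\omega,\xi)$ be the path that obeys the events $E_x$ while $x\ll(N,N)$, and then runs along the side of the square to $(N,N)$. Call $\gamma$ *consistent* if $\Gamma_N(\omega_\gamma,\xi)=\gamma$, and let $C$ be the number of consistent paths. For an arbitrary sampling rule,

$$ES_{\Gamma_N}=\sum_\gamma E[S_\gamma;\ \Gamma_N=\gamma]=s\sum_\gamma P\{\Gamma_N(\omega_\gamma,\xi)=\gamma\}=s\,EC. \tag{2.2}$$

LEMMA 2.3. *If the rule is monotone then $C\ge1$. If it is antitone then $C\le1$.*

*Proof.* Suppose the rule is monotone. Call $\gamma$ *supported* if $\omega_\gamma\in E_x$ at every $x\ll(N,N)$ from which $\gamma$ takes a 1-step. The path $\gamma_0$ has no such step and so is supported. Choose a supported path $\gamma$ of greatest area.

If $\gamma$ is not consistent, it takes a 2-step from some $x=(m,n)\ll(N,N)$ although $\omega_\gamma\in E_x$. Let its next 1-step start at $(m,l)$, where $l>n$. Move this step forward to $x$ by flipping successively at
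$$(m,l-1),\ (m,l-2),\ \dots,\ (m,n).$$
This gives a path $\gamma'$, and $\omega_{\gamma'}$ is obtained from $\omega_\gamma$ by lifts at these points.

Let $\gamma'$ take a 1-step from $w\ll(N,N)$. Either $w=x$ or $\gamma$ also takes a 1-step from $w$, so $\omega_\gamma\in E_w$. Moreover, either $w\le x$ or $w\ge(m+1,l)$. In the first case every lift is at a point $y\ge w$, and in the second every lift is at a point $y\ll w$. By (2.1), $\omega_{\gamma'}\in E_w$. Thus $\gamma'$ is supported and has greater area than $\gamma$, a contradiction. So $\gamma$ is consistent.

Now suppose the rule is antitone and that $\gamma\ne\gamma'$ are both consistent. Let $x$ be the last common point which they leave by different steps, and suppose $\gamma'$ takes the 1-step. Let $\eta$ follow $\gamma$ up to $x$ and $\gamma'$ afterwards.

The path $\eta$ is obtained from $\gamma$ by flips at points $y\ge x$. The corresponding lifts raise the two current means at $x$ by the same amount. The paths $\eta$ and $\gamma'$ are both obtained from a common path by flips at points $y\ll x$, so their tables have the same current means at $x$. Since $\omega_\gamma\notin E_x$, it follows that $\omega_{\gamma'}\notin E_x$. This contradicts the consistency of $\gamma'$. ∎

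The commuting local moves of Lemma 2.2 are reminiscent of Fomin's growth diagrams [3]. The first half of Lemma 2.3 is a fixed point argument of Tarski's type [15].

### 2.3 *Boundary Crossing Probabilities*

THEOREM 2.4. *Let $\mathcal T\subset[1/2,\infty)$ be countable, let $g$ be any real function on $\mathcal T$, and let the population means be arbitrary.*

(i) *If the rule is monotone for $(\Pi_1,\Pi_2)$, then*

$$P\{\tilde Z(t)\ge g(t)\text{ for some }t\in\mathcal T\}\le P\{B_\Delta(t)\ge g(t)\text{ for some }t\in\mathcal T\}. \tag{2.3}$$

*In particular,* (B) *holds for $Z_{12}$.*

(ii) *If the rule is antitone and $t(x)\to\infty$ along $\Gamma$ almost surely, then* (2.3) *holds with the inequality reversed.*

*Proof.* By monotone convergence we may take $\mathcal T$ finite. The paths $\Gamma$ and $\Gamma_N$ share their first $N-1$ steps, on which we use the same bridges.

In case (i), (2.2) and Lemma 2.3 show that the probability of a crossing along $\Gamma_N$ is at most $1-s$. The same bound then holds for a crossing during the first $N-1$ steps of $\Gamma$. Letting $N\to\infty$ gives (2.3). For (B), take $\mathcal T$ to be the rationals $t\ge1/2$ at which $g$ is finite.

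In case (ii), the probability of a crossing along $\Gamma_N$ is at least $1-s$. With probability tending to one, the first $N-1$ steps of $\Gamma$ pass $\max\mathcal T$, and the result follows. ∎

Rules that use only the current difference $D(x)$ are both monotone and antitone. For them (2.3) is an equality when $t\to\infty$, in agreement with [9]. Thus the bound cannot be lowered for any boundary.

## III. COMPARISONS WITH A CONTROL

### 3.1 *General Form of the Designs*

Add a control population $\Pi_0$, also with variance 1, and call $\Pi_1,\dots,\Pi_k$ treatments. As in [10, Section 2], we assume that the control is sampled on a schedule independent of all responses, and that its responses do not affect allocation among the treatments.

Call the design *increasing* if the randomization can be represented so that, for each treatment, raising any of its running means never postpones one of its observations. The other data and the randomization are held fixed here. This is a running-mean version of the optimistic sampling of [12]. Three families have this property.

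*Index Rules.* Sample the treatment with the largest index $I_i(n_i,\bar X_i)$, where $I_i$ is nondecreasing in the mean and ties are broken by label. Examples are the greedy rule and upper confidence bounds $\bar X_i+c(n_i)$. Such a rule takes observations in decreasing order of priority, where observation $m+1$ on $\Pi_i$ has priority $\min_{p\le m}I_i(p,\bar X_i(p))$. Raising running means of $\Pi_i$ can only raise its own priorities and does not affect the others.

*Proportional Randomization.* Choose $\Pi_i$ with probability proportional to a weight $w_i(n_i,\bar X_i)>0$ that is nondecreasing in the mean. Let $\mathcal E_{ip}$ be independent standard exponential variables. Give observation $m+1$ on $\Pi_i$ the clock time $\sum_{p\le m}\mathcal E_{ip}/w_i(p,\bar X_i(p))$, and take observations in clock order. By lack of memory this realizes the rule. Raising running means of $\Pi_i$ can only make its own clock times earlier.

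*Two Treatments.* When $k=2$, choose $\Pi_1$ with any probability $\pi(n_1,n_2,\bar X_1,\bar X_2)$ that is nondecreasing in $\bar X_1$ and nonincreasing in $\bar X_2$. This includes Thompson sampling with independent normal priors, and the two-treatment Bayesian rule of [10, Section 4.1]. Run the rule on the original and the raised data with the same uniform variable at each allocation. The count of the raised treatment could fall behind only from a position where the two runs have equal counts. In such a position the raised run chooses that treatment whenever the original run does.

### 3.2 *Validity of the Uncorrected Tests*

Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

THEOREM 3.1. *Consider an increasing design, any means, and any treatment $\Pi_i$.*

(i) *If $P\{B_0(t)\ge g(t)\text{ for some }t\ge1/2\}\le\alpha$, then with probability at least $1-\alpha$,*

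$$\mu_i-\mu_0>\bar X_i-\bar X_0-g(t_{i0})/t_{i0}\quad\text{throughout the experiment.}$$

(ii) *If the number of control observations and the total number of treatment observations are fixed, then at the end of the experiment, for every real $c$,*

$$P\{t_{i0}^{1/2}(\bar X_i-\bar X_0-\mu_i+\mu_0)>c\}\le1-\Phi(c).$$

*Proof.* For the pair $(\Pi_i,\Pi_0)$, let $E_{(m,n)}$ be the event that observation $m+1$ on $\Pi_i$ precedes observation $n+1$ on $\Pi_0$ when the design is run without stopping. It is determined by $\xi$ and the first $m$ running means of $\Pi_i$, and it is increasing in them. So condition (a) holds, and (i) is Theorem 2.4 for the boundary $g(t)+(\mu_i-\mu_0)t$.

For (ii), let $n$ be the control sample size and $M$ the final sample size of $\Pi_i$. Put
$$z_l=t(l,n)^{1/2}(\bar X_i(l)-\bar X_0(n)-\mu_i+\mu_0).$$
Each $z_l$ is standard normal, and

$$P\{z_M>c\}=P\{z_1>c\}+\sum_{m\ge1}\big[P\{M>m,\ z_{m+1}>c\}-P\{M>m,\ z_m>c\}\big].$$

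In the $m$th term, condition on $\xi$ and on the differences $\bar X_i(p)-\bar X_i(m)$, $p<m$. These are independent of $(\bar X_i(m),z_m,z_{m+1})$, and $\{M>m\}$ becomes an upper half-line for $\bar X_i(m)$. For $l\ge m$,
$$\operatorname{Cov}(\bar X_i(m),z_l)=\{n/(l(l+n))\}^{1/2},$$
which decreases in $l$. With the marginals fixed, a bivariate normal upper orthant probability is nondecreasing in the covariance (Slepian [14]). So no term of the sum is positive. ∎

For example, one may reject $\mu_i\le\mu_0$ as soon as $Z_{i0}\ge\Phi^{-1}(1-\alpha/2)\sqrt T$ at some $t_{i0}\le T$. By the reflection principle and part (i), this test has level $\alpha$ at all sample sizes. Testing each treatment at level $\alpha/k$ controls the familywise error in every configuration.

The error-inflating rule of [10] stops sampling a treatment when its mean is high, so it is not increasing. We make no claim about Thompson sampling with three or more treatments.

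## IV. SELECTION OF THE BEST POPULATION

### 4.1 *General Form of the Procedures*

Now let $k\ge3$, with no control, and put $r=\sqrt{k-1}$. The requirement is

(PCS) If the largest mean exceeds all others by at least $\delta$, its population is selected with probability at least $P^*$.

In the *$\delta$-slippage configuration* all these gaps equal $\delta$.

*Elimination Rule.* A surviving population $\Pi_i$ eliminates $\Pi_j$ as soon as $Z_{ij}\ge g(t_{ij})$, where $g\ge0$. The last survivor is selected.

To guarantee (PCS) one chooses $g$ so that the Brownian error probability for each pair is at most $(1-P^*)/(k-1)$. Since the best population is unknown, this argument needs the Brownian bound for both orderings of every pair.

### 4.2 *Failure of the Heuristic Procedure*

*Sampling Rule* (JJT, Section 3.5). Call the survivor with the largest sample mean the leader, and let $k'$ be the number of survivors. Search cyclically, starting after the population last sampled, for another survivor whose sample size is less than the leader's divided by $\sqrt{k'-1}$. Sample the first one found. If there is none, sample the leader.

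We use Paulson's [8] boundary $g(t)=(a-\lambda t)^+$ and put $\theta=2(\delta-\lambda)$. The process $B_{-\delta}$ reaches the line $a-\lambda t$ with probability $e^{-\theta a}$. Thus the choice

$$(k-1)e^{-\theta a}=1-P^* \tag{4.1}$$

satisfies the Brownian criterion of JJT, their equation (3.6).

The difficulty is that raising the level of a leading pair hastens the elimination of the other populations. This lowers $k'$, and with it the leader's share of the observations. The response is in the antitone direction, and the next theorem measures its effect.

THEOREM 4.1. *Fix $k\ge3$ and a ratio $\lambda/\delta$ in the nonempty interval*

$$\frac{r-1}{2r}<\frac\lambda\delta<\min\Big\{\frac12,\ \frac{r-1}{r+1}\Big\}. \tag{4.2}$$

*Let $\delta\to0$ and $a\delta\to\infty$, with $\delta^2\log a\to0$. Then, in the $\delta$-slippage configuration,*

$$\liminf\frac{P\{\text{incorrect selection}\}}{(k-1)e^{-\theta a}}\ge\frac{r+1}{r-1}.$$

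*In particular, the procedure calibrated by* (4.1) *eventually violates* (PCS).

*Proof.* Under $P$, let $\Pi_2$ have mean $\delta$ and all other populations mean 0. Let $A$ be the event that $\Pi_1$ is selected, and put $J=(r-1)/(r+1)$. We prove that $\liminf e^{\theta a}P(A)\ge1/J$. The argument applies to each of the $k-1$ inferior populations, and the corresponding events are disjoint.

*Change of Measure.* Let $m,n$ be the final sample sizes of $\Pi_1,\Pi_2$, and let $Z,t$ be the final values of $Z_{12},t_{12}$. Put

$$q=\frac n{m+n}=\frac tm,\qquad V=(1-q)\bar X_1(m)+q(\bar X_2(n)-\delta).$$

Let $Q_h$ give $\Pi_1$ mean $h$ and $\Pi_2$ mean $h-\theta+\delta$, leaving the other means at 0. The likelihood ratio at termination is

$$\frac{dQ_h}{dP}=\exp\Big\{\theta(Z+\lambda t)+\frac{m+n}2\big[V^2-(V-h+q\theta)^2\big]\Big\}.$$

Integrating over $h$ and using Fubini's theorem gives

$$P(A)=\int_{-\infty}^{\infty}E_{Q_h}\Big[e^{-\theta(Z+\lambda t)}\sqrt{m+n}\ \phi(\sqrt{m+n}\,V);\ A\Big]\,dh. \tag{4.3}$$

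*The Mean Path.* In the rest of this proof $N=a/\delta$, so that $N^{-1/2}=o(\delta)$ and $\log N=o(\delta^{-2})$. Define

$$h^*=\frac{2\lambda}{r-1},\qquad m^*=\frac{(1+r)a}{h^*+\lambda},\qquad t^*=\frac a{\delta-\lambda}.$$

Condition (4.2) says precisely that

$$\lambda<\delta/2\quad\text{and}\quad m^*/(1+r)<t^*<m^*/2. \tag{4.4}$$

Define $n^*$ by $m^*n^*/(m^*+n^*)=t^*$. Then $m^*$, $n^*$ and $t^*$ are fixed multiples of $N$.

Fix a real $u$ and work under $Q_h$ with $h=h^*+uN^{-1/2}$. Let $e_i(p)$ be $\bar X_i(p)$ minus its expectation, and use the same variables $e_i(p)$ for every $u$. Let $d_{ij}$ be $\lambda$ plus the difference between the means of $\Pi_i$ and $\Pi_j$. Thus
$$d_{12}=\delta-\lambda,\qquad d_{1j}=h+\lambda\quad(j\ge3).$$
By (4.4), $\Pi_1$ has the largest mean and $\Pi_2$ the next largest, with gaps of order $\delta$.

For $p$ up to any fixed multiple of $N$, Kolmogorov's inequality gives $\max_p p|e_i(p)|=O_p(N^{1/2})=o_p(a)$. Hence, uniformly over such sample sizes,

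$$Z_{ij}+\lambda t_{ij}=t_{ij}\{d_{ij}+e_i(n_i)-e_j(n_j)\}=t_{ij}d_{ij}+o_p(a). \tag{4.5}$$

An elimination requires the left side to reach $a$, and this is sufficient when $Z_{ij}>0$. The following description holds with probability tending to one.

Before the first elimination, the rule keeps the largest sample size at most one more than $r$ times the smallest. For a small fixed $\eta>0$, (4.5) shows that the smallest reaches $\eta N$ without an elimination. From then on $\Pi_1$ is the leader. Once $n_1$ exceeds $r^2\eta N+O(1)$, still without an elimination, we have $n_j=n_1/r+O(1)$ for all $j\ge2$.

In this phase $t_{1j}=n_1/(1+r)+O(1)$ for $j\ge2$, and the other $t_{ij}$ are smaller. The largest of the $d_{ij}$ is $h+\lambda$. So the first elimination is of some $\Pi_j$, $j\ge3$, by $\Pi_1$, and it occurs when $n_1=m^*(1+o_p(1))$.

The target ratio now drops to $\sqrt{k-2}$ or less, so the surviving non-leaders are sampled in rotation while $n_1$ stays fixed. By (4.5), all remaining $\Pi_j$ with $j\ge3$ are eliminated after $o_p(N)$ further observations. Population $\Pi_2$ survives this phase because $m^*/(1+r)<t^*$.

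After that, $\Pi_2$ alone is sampled for as long as $n_2<n_1$. Since $t^*<m^*/2$, it is eliminated before it catches up. Thus $A$ occurs, $m$ equals the value of $n_1$ at the first elimination, and $m/m^*$ and $n/n^*$ tend to 1 in probability.

*Fluctuations.* One observation changes $Z_{ij}+\lambda t_{ij}$ by at most $\lambda$ plus four times the largest absolute observation so far. This is $O_p(\sqrt{\log N})=o_p(1/\delta)$. Therefore

$$\theta(Z+\lambda t-a)\to0\quad\text{in probability}. \tag{4.6}$$

Apply the same overshoot bound to the first equality in (4.5), at the first and the last eliminations. By Anscombe's argument [1], that is, Kolmogorov's inequality for increments, the random sample sizes inside each $e_i$ may be replaced by their starred values with error $o_p(N^{-1/2})$. We obtain

$$\frac{(1+r)a}m=h+\lambda+\frac{\zeta_1+o_p(1)}{\sqrt N},\qquad \frac at=\delta-\lambda+\frac{\zeta_2+o_p(1)}{\sqrt N},$$

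where, with integer parts understood,

$$\zeta_1=\sqrt N\max_{j\ge3}\{e_1(m^*)-e_j(m^*/r)\},\qquad \zeta_2=\sqrt N\{e_1(m^*)-e_2(n^*)\}.$$

These variables are tight and do not depend on $u$. Dividing the first expansion by the second gives

$$q\theta=\frac2{1+r}\Big[h+\lambda+N^{-1/2}\Big(\zeta_1-\frac{h^*+\lambda}{\delta-\lambda}\,\zeta_2+o_p(1)\Big)\Big].$$

Now $V=h-q\theta+(1-q)e_1(m)+qe_2(n)$, and $h-2(h+\lambda)/(1+r)=J(h-h^*)$. Hence

$$\sqrt N\,V=Ju+\zeta+o_p(1), \tag{4.7}$$

where $\zeta$ is tight and does not depend on $u$.

*Conclusion.* Let $\rho=(m^*+n^*)/N$, a constant. In (4.3) change the variable from $h$ to $u$ and restrict the integral to $|u|\le U$. The integrand is nonnegative and $\phi$ is bounded and uniformly continuous. So (4.6), (4.7) and Fatou's lemma give

$$e^{\theta a}P(A)\ge E\int_{-U}^{U}\sqrt\rho\ \phi\big(\sqrt\rho\,(Ju+\zeta)\big)\,du-o(1).$$

The integral over the whole line is $1/J$. Since $\zeta$ is tight, letting $U\to\infty$ completes the proof. ∎

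Mixture changes of measure such as (4.3) are standard; see Siegmund [13]. Derivatives of the limiting design, like $J$ here, also appear in Woodroofe's [17] expansions for sequentially designed experiments.

For $k=3$ and $\lambda=\delta/6$, the factor in Theorem 4.1 is $3+2\sqrt2\approx5.83$. For $k=4$ and $\lambda=\delta/4$, the slope used by JJT, it is $2+\sqrt3\approx3.73$. There is no conflict with their simulations, which had $k=10$ and $P^*=0.9$.

### 4.3 *A Valid Fully Adaptive Procedure*

Monotonicity concerns only the order of observations within a pair. A rule can therefore be monotone for all ordered pairs and still favor populations with high means.

*Sampling Rule.* Put $\beta=\delta/\log r$. Sample the survivor with the largest value of $\bar X_i-\beta\log n_i$, breaking ties by label.

We use Schwarz's [11] boundary $g(t)=(\sqrt{2at}-\delta t)^+$. Put $T=2a/\delta^2$ and

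$$\varepsilon(a)=P\{B_0(t)\ge\sqrt{2at}\text{ for some }t\in[1/2,T+1]\}.$$

Let $H$ be the total number of observations.

THEOREM 4.2. (i) *If $(k-1)\varepsilon(a)\le1-P^*$, this procedure satisfies* (PCS).

(ii) *For fixed $k$ and $\delta$, $a$ can be chosen subject to the condition in* (i) *so that, in the $\delta$-slippage configuration,*

$$\limsup_{P^*\to1}\frac{EH}{-\log(1-P^*)}\le\frac{(1+r)^2}{2\delta^2}. \tag{4.8}$$

*Proof.* (i) While $\Pi_i$ and $\Pi_j$ both survive, the next observation on the pair goes to the one with the larger index. This depends only on $n_i$, $n_j$ and $\bar X_i-\bar X_j$, so condition (b) holds for every ordered pair.

The increments of $t_{ij}$ are less than 1, and one member of the pair is eliminated once $t_{ij}\ge T$. If $\Pi_i$ eliminates the best population $\Pi_j$, then $Z_{ij}+\delta t_{ij}\ge\sqrt{2at_{ij}}$ at some $t_{ij}\le T+1$. Since $\mu_i-\mu_j\le-\delta$, Theorem 2.4 bounds the probability of this by $\varepsilon(a)$. Sum over $i$.

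(ii) The probability that $B_0$ crosses $\sqrt{2at}$ on an interval $[b,(1+1/a)b]$ is at most $e^{-a/(1+1/a)}\le e^{1-a}$. Covering $[1/2,T+1]$ by such intervals gives $\varepsilon(a)=O(ae^{-a}\log a)$. We may therefore take $a\sim-\log(1-P^*)$.

Consider the infinite path of a pair. At each step on $\Pi_i$ we have $\beta\log(n_i/n_j)\le\bar X_i-\bar X_j$. With $M=\sup_{i,p}|\bar X_i(p)|$, it follows that $n_i/n_j\le1+e^{2M/\beta}$, so both sample sizes tend to infinity. Using the same inequality in both orders, with the strong law, gives
$$n_i/n_j\to e^{(\mu_i-\mu_j)/\beta}\quad\text{almost surely}.$$

For the best population against an inferior one, this limit is $r$. As $a\to\infty$, almost surely the path of such a pair first reaches an elimination boundary in favor of the best population, at $t\sim a/(2\delta^2)$. The two sample sizes are then asymptotic to $(1+r)t$ and $(1+1/r)t$. Hence, almost surely,

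$$\limsup\frac Ha\le\frac{(1+r)+r^2(1+1/r)}{2\delta^2}=\frac{(1+r)^2}{2\delta^2}.$$

Finally, $n_i=t_{ij}(1+n_i/n_j)$ gives $H\le k(T+1)(2+e^{2M/\beta})$. The running means of a population are distributed as $\mu_i+B_0(1/p)$, $p\ge1$, so $M$ has Gaussian tails. Thus $H/a$ has an integrable bound for $a\ge1$, and (4.8) follows by the reverse Fatou lemma. ∎

Once the pairwise invariance of this rule is noticed, part (i) can also be deduced from [9]. The right side of (4.8) is the lower bound that JJT prove for their multistage procedures in this configuration (their Theorem 3.2). It is the saving that the heuristic was designed to achieve, obtained here with the statistics $Z_{ij}$ and an exact guarantee. We do not claim optimality in other configurations.
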